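# Sharp Exponents for Pivots in Rank-One Knapsack Problems and for Monotone Paths with $k$ Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how often the critical item of a continuous knapsack can change when the profits vary linearly with a parameter. This parametric problem underlies rank-one quadratic knapsack problems. If the $n$ profit lines have a fixed number $k\ge4$ of distinct slopes, the worst case is $n^{2-1/F_{k-1}-o(1)}$ changes, where $F_j$ is the $j$th Fibonacci number. We also determine the dependence on the size of the upper bounds. It follows that Dumitrescu's bound on monotone paths in line arrangements with $k$ slopes has the correct exponent for every $k\geq 4$; this was known for $k=4,5$. For unrestricted slopes and $d$ knapsack constraints, we show that the worst case is $n^{d+1-o(1)}$ basis changes.

## 1. Introduction

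A continuous rank-one knapsack problem has one allocation constraint, bounded variables, and an objective that is nonlinear in only one direction. It has the form

$$
\begin{aligned}
\text{minimize}\quad & g(q^\top x)-c^\top x,\\
\text{subject to}\quad & a^\top x=b,\quad 0\le x\le u,
\end{aligned}\tag{1}
$$

where $a,c,q,u\in\mathbb R^n$ and $u>0$. The choice $g(t)=t^2/2$ gives the rank-one quadratic knapsack problem.

Sharkey et al. [13] solve (1) in $O(n^2\log n)$ time when certain univariate problems involving $g$ take constant time. Monabbati [10] treats the quadratic case by relaxing the knapsack constraint and sweeping an arrangement of $n$ lines, while tracking the single fractional variable. Megiddo and Tamir [9] avoid sweeping for separable convex quadratic programs by using multidimensional search. The sweep raises the question of how often the fractional variable can actually change.

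Assume that every $a_i$ is nonzero. After scaling and complementing variables, we may take $a=\mathbf 1$. If $g$ is differentiable, every solution $x^*$ of (1) also solves

$$
\begin{aligned}
\text{maximize}\quad & (c+\lambda q)^\top x,\\
\text{subject to}\quad & \mathbf 1^\top x=b,\quad 0\le x\le u,
\end{aligned}\tag{2}
$$

with $\lambda=-g'(q^\top x^*)$. The greedy solution of (2) has one basic variable, the *critical item*. As $\lambda$ grows, the solution changes in two ways. In a *bound flip*, a nonbasic variable moves to its opposite bound. In a *pivot*, the critical item is replaced. The profit of the critical item is a weighted quantile of $n$ linearly moving points.

The total number of events can be quadratic, as the large planar sections of zonotopes found by Bern et al. [3] show. Rörig et al. [12] extend that result to every dimension. These counts include bound flips, so they give no lower bound on pivots. When all $u_i$ are equal, counting pivots is the planar level problem, for which Dey [4] proves the bound $O(n^{4/3})$.

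In general, pivots are the turns of a monotone path in the arrangement of profit lines. The maximum length of such paths was studied by Edelsbrunner and Guibas [6], who report a construction of Sharir with $\Omega(n^{3/2})$ turns. Matoušek [8] obtains $\Omega(n^{5/3})$, Radoičić and Tóth [11] obtain $\Omega(n^{7/4})$, and Balogh et al. [2] obtain $n^22^{-O(\sqrt{\log n})}$. Dumitrescu [5] proves that with $k$ slopes there are $O(n^{2-1/F_{k-1}})$ turns, where $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$. This matches the constructions of Sharir and Matoušek for $k=4$ and $k=5$. To our knowledge, the correct exponent was not known for any $k\ge6$. Moreover, these constructions may choose freely where to turn, whereas the path of (2) is dictated by $u$ and $b$.

In this paper, we settle the exponent in both problems. For fixed $k\ge 4$ and integer bounds $u_i\le W$, the maximum number of pivots is

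$$
n^{1-o(1)}\min\{W,\;n^{1-1/F_{k-1}}\}.
$$

Thus all the exponents $\frac32,\frac53,\frac95,\frac{15}8,\frac{25}{13},\dots$ are sharp, and knapsack problems attain them. In Section 2, we describe the solution structure of (2) and give the upper bounds. In Section 3, we present the construction and prove the main result, Theorem 3.6. In Section 4, we consider unrestricted slopes and several constraints.

## 2. Solution structure of the parametric problem

Item $i$ has the profit line $\ell_i(\lambda)=c_i+\lambda q_i$. We assume that these lines are distinct and that $0<b<\sum_i u_i$. If no two lines cross at $\lambda$, sort the items by decreasing profit. The critical item is the first one at which the cumulative bound reaches $b$. In the optimal solution, earlier items are full and later items are empty. A pivot is a value of $\lambda$ at which the critical items immediately to the left and to the right differ.

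A *monotone path* is the graph of a continuous function that is contained in the union of the lines. Its maximal linear pieces are *edges*, and consecutive edges meet in *turns*. Define

$$
y(\lambda)=\max\Big\{\min_{i\in S}\ell_i(\lambda)\;:\;\sum_{i\in S}u_i\ge b\Big\}.
$$

This function is continuous and equals the profit of the critical item. Hence its graph is a monotone path whose turns are exactly the pivots.

Let $L_k(n)$ be the maximum number of turns of a monotone path among at most $n$ lines with at most $k$ slopes. Let $P_k(n,W)$ be the maximum number of pivots with at most $n$ items, at most $k$ slopes, and bounds in $\{1,\dots,W\}$. Implied constants may depend on $k$.

We first recall Dumitrescu's upper bound [5], with a proof for completeness. A *subpath* is a union of consecutive closed edges.

**Lemma 2.1.** *For each $s\ge0$ there is a constant $C_s$ with the following property. Fix a monotone path among $n$ lines and a real number $\nu>0$. Any family of at most $\nu n^2$ disjoint subpaths, each using at most $s$ slopes, has at most $C_sn^2\nu^{1/F_{s+1}}$ edges in total.*

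*Proof.* The whole path has at most $n^2$ edges, so we may assume $\nu<1$. The cases $s=0,1$ hold with $C_s=1$. Let $s\ge2$. Subpaths with only one slope contribute at most $\nu n^2$ edges.

Consider any other subpath, the graph of a function $f$. Suppose it has $e$ edges of its smallest slope and $e'$ edges of its largest slope. Let $\ell$ and $\ell'$ be lines containing one edge of each kind. Then $f-\ell$ is nondecreasing and $f-\ell'$ is nonincreasing. In particular, these $e+e'$ edges lie on distinct lines.

Choose $\lambda_1,\lambda_2$ with $f(\lambda_1)=\ell(\lambda_1)$ and $f(\lambda_2)=\ell'(\lambda_2)$. The function $\ell'-\ell=(f-\ell)-(f-\ell')$ is nonpositive at the smaller of these two values and nonnegative at the larger. So $\ell$ and $\ell'$ cross within the $\lambda$-range of the subpath. The ranges are disjoint, and therefore

$$\sum ee'\le n^2.$$

Put $Q=\nu^{-F_s/F_{s+1}}\ge1$. We treat two types of subpath.

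* If $\max\{e,e'\}\le Q$, delete the edges of both extreme slopes. In total this deletes at most $2Q\nu n^2$ edges. It leaves at most $3Q\nu n^2$ subpaths, each with at most $s-2$ slopes.
* Otherwise, delete the $\min\{e,e'\}\le ee'/Q$ edges of the rarer extreme slope. In total this deletes at most $n^2/Q$ edges. It leaves at most $2n^2/Q$ subpaths, each with at most $s-1$ slopes.

We have $Q\nu=\nu^{F_{s-1}/F_{s+1}}$ and $1/Q=\nu^{F_s/F_{s+1}}$. The assertion follows by induction with $C_s=4+2C_{s-1}+3C_{s-2}$. ∎

**Theorem 2.2.** *For fixed $k\ge4$, the following assertions hold.*

*(i) $L_k(n)=O(n^{2-1/F_{k-1}})$.*

*(ii) $P_k(n,W)\le\min\{L_k(n),\,2knW\}$.*

*Proof.* (i) As above, the edges of the two extreme slopes lie on distinct lines, so there are at most $n$ of them. Delete them and apply Lemma 2.1 with $s=k-2$ and $\nu=2/n$.

(ii) Only the second bound needs proof. We use a version of the usual convex-chain argument for levels; see [4]. Replacing $b$ by $\lceil b\rceil-\frac12$ does not change the critical item. The solution is then half-integral, and only the critical item has a nonintegral value. Let $\Psi=\sum_i r_ix_i$, where $r_i\in\{1,\dots,k\}$ is the rank of $q_i$ among the slopes. Then $0\le\Psi\le knW$.

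When $\lambda$ passes a value $\lambda_0$, only items with $\ell_i(\lambda_0)=y(\lambda_0)$ can change, and their total is preserved. They have distinct slopes. They are filled in increasing order of slope before $\lambda_0$, which uniquely minimizes their contribution to $\Psi$. Afterwards they are filled in decreasing order, which maximizes it. Hence $\Psi$ never decreases, and it increases by at least $\frac12$ at each pivot. ∎

Keeping the knapsack constraint in (2) is essential for these bounds. The relaxation used in [10] behaves differently, as the next example shows.

**Example 2.3.** Minimize $\frac12(\mathbf 1^\top x)^2-\sum_i\ell_i(\lambda)x_i$ over $0\le x\le u$. A feasible $x$ is optimal exactly when items with profit above $\mathbf 1^\top x$ are full and items with profit below it are empty. Put $H=2m+1$. Take $m$ light items with bound $1$ and profits $\lambda-i$, and $m$ heavy items with bound $H$ and profits $(m+1)H(\lambda-jH)$, where $1\le i,j\le m$.

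Suppose $2i-1<\lambda-jH<2i$. Then the first $j$ heavy items and the first $i-1$ light items are full, light item $i$ has value $\lambda-jH-2i+1$, and the rest are empty. Indeed, this gives $\mathbf 1^\top x=\lambda-i$. So in this relaxation two slopes already produce $\Omega(n^2)$ changes of the fractional item.

## 3. The construction

The construction alternates between copying an arrangement and repairing it. Placing small copies on a grid and joining them by steep lines goes back to Sharir and Matoušek [6, 8]. Here the joins are controlled by weights, and each round repairs the defects of only one sign. The others are postponed to the next round. A round therefore needs only one new slope, and the delay produces the Fibonacci recurrence.

### 3.1. Marked arrangements

A *marked arrangement* consists of finitely many distinct nonvertical lines in the $(\lambda,y)$-plane, with positive integer weights, and points $z_1,\dots,z_T$ called *marks*. The marks have strictly increasing $\lambda$-coordinates. Each mark lies on exactly two lines, both of weight $1$.

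The *depth* $w(z)$ is the total weight of the lines passing strictly above $z$. An index $t$ is an *ascent* if $w(z_{t+1})>w(z_t)$ and a *descent* if $w(z_{t+1})<w(z_t)$. The arrangement is *balanced* if it has neither. Its *steepness* is the largest absolute slope of the segments $z_tz_{t+1}$, or zero if $T=1$.

Our starting point is the arrangement $\mathcal Z_m$, defined for two slopes $q_1>0>q_2$. Its marks are $(1,0),\dots,(m,0)$, and one line of each slope, of weight $1$, passes through each mark. The $t$th mark has depth $(t-1)+(m-t)=m-1$. So $\mathcal Z_m$ is balanced.

**Lemma 3.1.** *Suppose a balanced arrangement has $T$ marks, $N$ lines and total weight $U$. For every integer $W\ge1$, there is a rational instance of (2) with at least $T$ pivots, at most $N+U/W$ items, bounds in $\{1,\dots,W\}$, and no more slopes than the arrangement.*

*Proof.* A line of weight $u>W$ contains no mark. Replace it by $\lceil u/W\rceil$ nearby parallel lines with integer weights at most $W$ and the same total weight. Next, move the slopes and intercepts to nearby rationals, keeping parallel lines parallel. Each mark is a transversal crossing of exactly two lines, so the marks move slightly and keep their order and depths.

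Use the weights as bounds, and put $b=\beta+\frac12$, where $\beta$ is the common depth. Near a mark, the critical item is the upper of the two lines through it. These lines exchange places at the mark, which is therefore a pivot. ∎

**Lemma 3.2 (repair).** *Let $\sigma$ exceed the steepness of a marked arrangement. All descents can be removed by adding one line of slope $\sigma$ per descent, with weight equal to the drop in depth. All other differences $w(z_{t+1})-w(z_t)$ are unchanged. Likewise, all ascents can be removed using slope $-\sigma$.*

*Proof.* For a descent $t$, take the line of slope $\sigma$ through the midpoint of $z_tz_{t+1}$. It passes strictly below $z_1,\dots,z_t$ and strictly above $z_{t+1},\dots,z_T$. Giving it weight $w(z_t)-w(z_{t+1})$ cancels the $t$th difference and changes no other. If the line is already present, increase its weight instead. Ascents are symmetric. ∎

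Write $\pi_q(\lambda,y)=y-q\lambda$ for the intercept of the line of slope $q$ through $(\lambda,y)$.

**Lemma 3.3 (copying).** *Let $\mathcal A$ be a marked arrangement whose lines of slope $q$ have total weight $U_q$. Let $X$ be a finite set of points with distinct $\lambda$-coordinates. Form the union of the copies $p+\rho\mathcal A$, $p\in X$, counting a line shared by several copies, and its weight, only once. For all sufficiently small $\rho>0$, the following assertions hold.*

*(i) The union is a marked arrangement. Its marks are ordered copy by copy.*

*(ii) Each line of slope $q$ gives rise to $|\pi_q(X)|$ lines of the same weight.*

*(iii) The mark $p+\rho z$ has depth*

$$
w(z)+\sum_qU_q\,\big|\{h\in\pi_q(X):h>\pi_q(p)\}\big|.
$$

*Proof.* The copies of a line with slope $q$ and intercept $c$ have intercepts $h+\rho c$, where $h\in\pi_q(X)$. For small $\rho$, different pairs $(h,c)$ give different intercepts. This proves (ii).

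The signed height of such a line above $p+\rho z$ is

$$h-\pi_q(p)+\rho\,(c-\pi_q(z)).$$

If $h\ne\pi_q(p)$, it has the sign of $h-\pi_q(p)$ for small $\rho$. Otherwise it has the same sign as in $\mathcal A$. This proves (iii), and it shows that each mark still lies on exactly two lines of weight $1$. Finally, the marks of different copies have disjoint $\lambda$-ranges for small $\rho$. ∎

To keep the number of lines small, we need a grid with small projections along all the current slopes. We use a multivariate form of the construction of Konyagin and Łaba [7] for sums of transcendental dilates.

**Lemma 3.4.** *Let $q_1,\dots,q_s$ be algebraically independent over $\mathbb Q$. Let $r,D$ be positive integers and $M=D^{r^s}$. There is a set $A\subset\mathbb R$ with $|A|=M$ and*

$$
|\pi_{q_i}(A\times A)|\le4^{r^s}M^{1+1/r},\qquad i=1,\dots,s.
$$

*Proof.* Consider the polynomials in $s$ variables with degree less than $r$ in each variable and coefficients in $\{0,\dots,D-1\}$. Let $A$ be the set of their values at $(q_1,\dots,q_s)$. By algebraic independence, $|A|=M$.

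Each element of $\pi_{q_i}(A\times A)=A-q_iA$ is a combination of $(r+1)r^{s-1}$ fixed monomials, with integer coefficients in $(-D,D)$. There are at most $(2D)^{(r+1)r^{s-1}}\le4^{r^s}M^{1+1/r}$ such combinations. ∎

### 3.2. The recursion

Fix $k\ge4$. For a positive integer $r$, put $m=2^{r^{k-1}}$. The construction is summarized in Algorithm 1.

---

**Algorithm 1.** Construction of the arrangements $\mathcal A_2,\dots,\mathcal A_{k-1}$.

Let $\mathcal A_2=\mathcal Z_m$, with two algebraically independent slopes. For $s=2,\dots,k-2$, perform the following steps.

1. Put $M=m^{F_{s-1}}$. Take a set $A$ of size $M$ from Lemma 3.4 for the $s$ current slopes.
2. Apply the shear $(\lambda,y)\mapsto(\lambda+\delta y,\,y)$, with a sufficiently small rational $\delta>0$, to both $\mathcal A_s$ and $A\times A$.
3. Place sufficiently small copies of the sheared arrangement at the points of the sheared grid, as in Lemma 3.3.
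4. Remove all descents by Lemma 3.2, using one new slope that is transcendental over the field generated by the current slopes.
5. Reflect in the $\lambda$-axis, and call the result $\mathcal A_{s+1}$.

---

**Lemma 3.5.** *There is a factor $E=2^{O(r^{k-2})}$ such that the following assertions hold for $2\le s\le k-1$.*

*(i) The slopes of $\mathcal A_s$ belong to a set of $s$ algebraically independent numbers, and both signs occur.*

*(ii) $\mathcal A_s$ has $m^{2F_s-1}$ marks.*

*(iii) $\mathcal A_s$ has no ascents and fewer than $m^{F_{s-2}}$ descents.*

*(iv) $\mathcal A_s$ has at most $Em^{F_s}$ lines, of total weight at most $Em^{2F_s-1}$.*

*Proof.* All four assertions hold for $\mathcal Z_m$. Assume they hold for some $s\le k-2$. The number of rounds is fixed, so we may enlarge the constant in the exponent of $E$ in each round.

*The grid.* Lemma 3.4 applies with $D=2^{F_{s-1}r^{k-1-s}}$. Since $M^{1/r}=2^{F_{s-1}r^{k-2}}$, every current slope $q$ satisfies

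$$
|\pi_q(A\times A)|\le E_1M,\qquad E_1=2^{O(r^{k-2})}.\tag{3}
$$

*The shear.* Take $\delta$ so small that $1+\delta q>0$ for every current slope. The shear changes $q$ into $q'=q/(1+\delta q)$ and divides the corresponding intercepts by $1+\delta q$. It therefore preserves depths and the projection sizes in (3). Since $1/q'=1/q+\delta$, it preserves algebraic independence and the signs of the slopes. Steps 4 and 5 now give (i).

For small $\delta$, the order of the marks is also unchanged. The sheared grid is ordered column by column, and each column is traversed upward along a line of slope $1/\delta$. We may assume that $1/\delta$ exceeds every $q'$. Step 3 produces $M^2m^{2F_s-1}=m^{2F_{s+1}-1}$ marks, which proves (ii).

*Ascents.* By Lemma 3.3(iii), depth differences inside a copy are the same as in $\mathcal A_s$. So no ascent occurs inside a copy.

Consider two consecutive copies in one column. Let $z$ be the last mark of the lower copy and $z'$ the first mark of the upper copy. For sufficiently small copies, the slope of $zz'$ is close to $1/\delta$ and exceeds the slope of every line. Every line above $z'$ is then above $z$, so $w(z')\le w(z)$.

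Thus depth is nonincreasing throughout each column. Ascents occur only at the $M-1$ transitions between columns. Step 4 removes all descents and creates no ascent. Step 5 replaces each depth $w$ by $U-2-w$, where $U$ is the total weight, and so turns ascents into descents. Hence $\mathcal A_{s+1}$ has no ascents and fewer than $M=m^{F_{s-1}}$ descents. This proves (iii).

*Lines.* By (3), the number of lines after Step 3 is at most

$$E_1M\cdot Em^{F_s}=E_1E\,m^{F_{s+1}}.$$

Each copy, together with the transition that follows it, contains at most $m^{F_{s-2}}$ descents. The number of lines added in Step 4 is therefore at most

$$
M^2m^{F_{s-2}}=m^{2F_{s-1}+F_{s-2}}=m^{F_{s+1}}.
$$

*Weight.* After Step 3, the total weight is $\widetilde U\le E_1M\cdot Em^{2F_s-1}$. Depth is nonincreasing in a column, so the drops within one column sum to at most $\widetilde U$. A drop between two columns is also at most $\widetilde U$. After Step 4, the total weight is at most

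$$(2M+1)\widetilde U\le3E_1E\,m^{2F_{s+1}-1}.$$

This proves (iv). ∎

We can now prove the main result.

**Theorem 3.6.** *Fix $k\ge4$. For integers $n\ge2$ and $W\ge1$, put $\omega=\min\{W,n^{1-1/F_{k-1}}\}$. Then*

$$
n\omega\cdot2^{-O((\log n)^{1-1/(k-1)})}\;\le\;P_k(n,W)\;\le\;O(n\omega).
$$

*The lower bound is attained with rational data.*

*Proof.* The upper bound is Theorem 2.2. For the lower bound, write $F=F_{k-1}\ge2$.

Remove the descents of $\mathcal A_{k-1}$ by Lemma 3.2, using a $k$th slope. This adds fewer than $m^{F_{k-3}}$ lines. Since depth was nonincreasing, it at most doubles the total weight. The result is balanced.

No slope is zero. Let $U^+$ and $U^-$ be the total weights of the lines with positive and negative slopes. If they differ, add one line of an existing slope above all marks so that they become equal. Again the weight at most doubles. We obtain a balanced arrangement $\mathcal B_r$ with

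* $m_r^{2F-1}$ marks,
* at most $E_rm_r^F$ lines,
* total weight at most $E_rm_r^{2F-1}$.

Here $m_r=2^{r^{k-1}}$ and $E_r=2^{Cr^{k-2}}$, and $C$ depends only on $k$.

Place $R$ small copies of $\mathcal B_r$ at $(1,0),\dots,(R,0)$. By Lemma 3.3(iii), the depths in copy $t$ increase by

$$(t-1)U^++(R-t)U^-=(R-1)U^+.$$

So the union is balanced. If $m_r^{F-1}\le W$, Lemma 3.1 gives an instance with at most $2RE_rm_r^F$ items and at least $Rm_r^{2F-1}$ pivots.

Choose the largest $r\ge1$ such that $m_r^{F-1}\le W$ and $2E_rm_r^F\le n$. If none exists, then $\omega=O(1)$, and $\mathcal Z_{\lfloor n/2\rfloor}$ proves the bound. Otherwise take $R=\lfloor n/(2E_rm_r^F)\rfloor$. This gives

$$
P_k(n,W)\ge\frac{n\,m_r^{F-1}}{4E_r}.
$$

Maximality of $r$ implies $m_{r+1}^{F-1}\ge\omega/(2E_{r+1})$. The quantities $m_{r+1}/m_r$, $E_r$ and $E_{r+1}$ are all $2^{O(r^{k-2})}$, and $r^{k-1}\le\log_2n$. The lower bound follows. ∎

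Since $P_k(n,n)\le L_k(n)$, taking $W=n$ gives the following consequence.

**Corollary 3.7.** *For every fixed $k\ge4$, the longest monotone path among $n$ lines with $k$ slopes has, in the worst case, $L_k(n)=n^{2-1/F_{k-1}-o(1)}$ turns.*

## 4. Unrestricted slopes and several constraints

Letting $k$ grow slowly in Theorem 3.6 gives $n^{2-o(1)}$ pivots with integer bounds at most $n$. If the bounds are unrestricted, we can sharpen the error term. The next theorem shows that knapsack paths match the bound of Balogh et al. [2] for arbitrary monotone paths.

**Theorem 4.1.** *There are instances of (2) with at most $n$ items and at least $n^22^{-O(\sqrt{\log n})}$ pivots.*

*Proof.* Let $\tau=(1+\sqrt5)/2$ and $v_i=(\tau^{-i},(-\tau)^i)$ for $i\ge0$. The vector $v_i$ has slope $\sigma_i=(-\tau^2)^i$. Since $v_{i+1}=v_{i-1}-v_i$, all these vectors belong to the lattice generated by $v_0$ and $v_1$, which has determinant $\sqrt5$.

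For $j\ge0$, let $X_j$ consist of the first $\lceil\tau^{2j}\rceil$ points of the following walk from the origin. Each step is $v_j$ or $v_{j+1}$. We take the downward one when $y>0$ and the upward one otherwise. Every $p=(\lambda,y)\in X_j$ satisfies $0\le\lambda\le\tau^j$ and $|y|\le\tau^{j+1}$. The number $\det(v_i,p)=\tau^{-i}\pi_{\sigma_i}(p)$ is thus an integer multiple of $\sqrt5$ with absolute value at most $(\tau+1)\tau^{i+j}$. Hence

$$
|\pi_{\sigma_i}(X_j)|\le4\tau^{i+j}.\tag{4}
$$

Fix a positive integer $K$, and put $j_t=\lfloor K^2/(t(t+1))\rfloor$. Start from $\mathcal Z_1$ with slopes $\sigma_0,\sigma_1$. For $t=K,K-1,\dots,1$, place small copies of the current arrangement at $X_{j_t}$. Then remove all ascents and descents using the slopes $\sigma_{j_t+2}$ and $\sigma_{j_t+3}$, which have opposite signs.

Lemma 3.2 applies because the steepness in round $t$ is less than $\tau^{2j_t+4}$. Inside the copies, this holds by induction, since $j_t$ never decreases from one round to the next. Between copies, it holds because the joining segments are close to $v_{j_t}$ or $v_{j_t+1}$.

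Each copy is already balanced, so round $t$ adds at most $\tau^{2j_t}$ lines. By (4), a later round $t'<t$ multiplies their number by at most $4\tau^{j_t+3+j_{t'}}\le17\tau^{j_t+j_{t'}}$. Moreover,

$$
(t+1)j_t+\sum_{t'<t}j_{t'}\le\frac{K^2}{t}+K^2\Big(1-\frac1t\Big)=K^2.
$$

Thus round $t$ accounts for at most $17^K\tau^{K^2}$ lines of the final arrangement. The same bound holds for each of the two initial lines. In total there are at most $n_K=(K+2)17^K\tau^{K^2}$ lines.

On the other hand, $\sum_tj_t\ge K^2-2K$, so there are at least $\tau^{2K^2-4K}=n_K^2\,2^{-O(K)}$ marks. Take the largest $K$ with $n_K\le n$. Then $n/n_K=2^{O(K)}$ and $K=O(\sqrt{\log n})$. Lemma 3.1, with $W$ larger than the total weight, completes the proof. ∎

Finally, replace the knapsack constraint in (2) by $Bx=b$, where $B$ has $d$ rows and columns $B_i$. Call $\lambda$ *regular* if there are a feasible $x$ and a vector $\eta\in\mathbb R^d$ with the following properties.

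* Exactly $d$ variables, the *basis*, lie strictly between their bounds, and their columns are linearly independent.
* The reduced profit $c_i+\lambda q_i-\eta^\top B_i$ is zero on the basis, positive for full items, and negative for empty items.

Then $x$ is the unique optimum. The *number of basis changes* is the largest $T$ for which there are regular values $\lambda_0<\dots<\lambda_T$ whose consecutive bases differ. To add rows, we use the back-and-forth idea of deformed products [1, 12].

**Corollary 4.2.** *For fixed $d\ge1$, the maximum number of basis changes with $n$ items and $d$ rows lies between $n^{d+1}2^{-O(\sqrt{\log n})}$ and $O(n^{d+1})$.*

*Proof.* For a fixed basis, $\eta$ and the reduced profits are affine functions of $\lambda$. The regular values having this basis therefore form at most $n+1$ intervals. There are at most $\binom nd$ bases, which gives the upper bound.

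The instances of Theorem 4.1 have integer bounds and half-integral capacity, and they give the lower bound for $d=1$. Now suppose an instance with $d$ rows has regular values $\lambda_0,\dots,\lambda_T$ as above, with solutions $x^t$ and multipliers $\eta^t$. After an affine change of parameter, all $\lambda_t$ lie in $(0,1)$.

Take the $2m$ lines $\ell'_i(\mu)$ of $\mathcal Z_m$, with slopes $\pm2$ and capacity $m-\frac12$. On $[1,m]$, their critical profit is $y(\mu)=2\operatorname{dist}(\mu,\mathbb Z)$. Consider the following problem with parameter $\mu$:

$$
\begin{aligned}
\text{maximize}\quad & c^\top x+\textstyle\sum_i\ell'_i(\mu)x'_i,\\
\text{subject to}\quad & Bx=\varepsilon b,\qquad \mathbf 1^\top x'-q^\top x=m-\tfrac12,\\
& 0\le x\le\varepsilon u,\qquad 0\le x'\le\mathbf 1.
\end{aligned}
$$

Whenever $y(\mu)=\lambda_t$, take $x=\varepsilon x^t$, fill $x'$ greedily, and use the multipliers $(\eta^t,\lambda_t)$. The old items have their former reduced profits. The new critical item has value $\frac12+\varepsilon q^\top x^t$, which lies in $(0,1)$ for small $\varepsilon>0$. So $\mu$ is regular, and its basis is the old basis together with the new critical item.

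The function $y$ traverses $(0,1)$ exactly $2(m-1)$ times. One additional row and $2m$ additional items therefore multiply the number of basis changes by at least $2(m-1)$. Using about $n/d$ items for each row proves the lower bound. ∎

## 5. Conclusions

In this paper, we determined the worst-case number of pivots in the parametric continuous knapsack problem, up to a factor $n^{o(1)}$, for every fixed number $k\ge4$ of slopes and every limit on the integer bounds. The same construction shows that the exponent $2-1/F_{k-1}$ for monotone paths is sharp. With unrestricted slopes, any method that visits every optimal basis can need $n^{2-o(1)}$ pivots for one constraint and $n^{d+1-o(1)}$ pivots for $d$ constraints, even if bound flips cost nothing.

These bounds concern the solution path and do not restrict methods that bypass it. The slopes in our instances depend on $n$, so the exponent for a prescribed set of slopes remains open. We also do not know whether the factor $n^{-o(1)}$ is necessary for $k\ge6$.

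## References

[1] N. Amenta, G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemp. Math.* 223 (1999) 57–90.

[2] J. Balogh, O. Regev, C. Smyth, W. Steiger, M. Szegedy, Long monotone paths in line arrangements, *Discrete Comput. Geom.* 32 (2004) 167–176.

[3] M. Bern, D. Eppstein, L. Guibas, J. Hershberger, S. Suri, J. Wolter, The centroid of points with approximate weights, *Proc. ESA 1995*, LNCS 979, 460–472.

[4] T. K. Dey, Improved bounds for planar $k$-sets and related problems, *Discrete Comput. Geom.* 19 (1998) 373–382.

[5] A. Dumitrescu, Monotone paths in line arrangements with a small number of directions, *Discrete Comput. Geom.* 33 (2005) 687–697.

[6] H. Edelsbrunner, L. J. Guibas, Topologically sweeping an arrangement, *J. Comput. System Sci.* 38 (1989) 165–194.

[7] S. Konyagin, I. Łaba, Distance sets of well-distributed planar sets for polygonal norms, *Israel J. Math.* 152 (2006) 157–179.

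[8] J. Matoušek, Lower bounds on the length of monotone paths in arrangements, *Discrete Comput. Geom.* 6 (1991) 129–134.

[9] N. Megiddo, A. Tamir, Linear time algorithms for some separable quadratic programming problems, *Oper. Res. Lett.* 13 (1993) 203–211.

[10] S. E. Monabbati, A two-phase method for solving continuous rank-one quadratic knapsack problems, arXiv:2001.03766 (2020).

[11] R. Radoičić, G. Tóth, Monotone paths in line arrangements, *Comput. Geom.* 24 (2003) 129–134.

[12] T. Rörig, N. Witte, G. M. Ziegler, Zonotopes with large 2D-cuts, *Discrete Comput. Geom.* 42 (2009) 527–541.

[13] T. C. Sharkey, H. E. Romeijn, J. Geunes, A class of nonlinear nonseparable continuous knapsack and multiple-choice knapsack problems, *Math. Program.* 126 (2011) 69–96.
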